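# Minimax Rates and the Bias–Variance Trade-off for Debiasing with User-Specific Isotonic Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems estimate their average prediction error from feedback that is missing not at random. The dynamic estimators of Ha et al. (2024) pass learned propensities through an isotonic function and balance bias against variance, with optimal parameters derived for exact propensities. We determine how well any estimator can do when the learned propensities are only known to rank each user's items correctly.

There are $M$ users and $N$ items, errors lie in $[0,1]$, and entries are revealed independently with probability at least a known $q\le 1/8$. With $d=Nq$, the minimax root mean squared error is, up to universal constants,

$$\min\Big\{1,\ \frac1{\sqrt{Md}}+\frac1{(Md^2)^{1/3}}+\frac1{d\log(eM)}+\frac{\sqrt q}{d}\Big\}.$$

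Every estimator that is nondecreasing in the observed errors has worst-case bias at least of order $\min\{1,1/d\}$. This includes the dynamic estimators whenever their weights and imputations do not use the observed errors. We pass this barrier with signed weights computed by a momentum recursion. Dividing the bias $1/d$ by $\kappa$ costs variance of order $(\kappa+e^{\Theta(\kappa)}/d)/(Md)$ for $\max\{1,1/d\}\le\kappa\le q^{-1/2}$. No estimator has bias of smaller order than $\min\{1,\sqrt q/d\}$.

## 1 Introduction

Users choose which items to rate or click, so a model's observed errors misrepresent its errors on all user–item pairs. Inverse propensity scoring (IPS) and doubly robust (DR) estimation correct for this by reweighting [2, 3]. Both can have large variance when propensities are small.

Ha et al. [1] address this with a dynamic framework. Each pair is weighted by a negative power of an isotonic function of its learned propensity, and the exponent minimizes a combination of bias and variance. Their formula for the exponent assumes exact propensities, and they leave the choice of function open.

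An isotonic function is the natural repair for a score that ranks items correctly but has the wrong scale. Users differ in activity and selectivity, so the right function may differ between users. We ask how far the framework can be improved in this setting, first by choosing its functions as well as possible and then by allowing arbitrary estimators. In the model of Section 2, we make four contributions.

1. We find the best rate for estimators that are monotone in the observed errors. A simple matching rule attains it, and fitting the dynamic framework to the observation pattern cannot beat it.
2. We prove a bias–variance lower bound for all estimators. Variance grows first linearly and then exponentially in the bias reduction, until the bias reaches a positive floor.
3. We construct estimators that attain this trade-off, up to constants that include the one in the exponent.
4. We deduce the minimax rate for all $M$, $N$ and $q\le1/8$. For fixed $d$ and $M,N\to\infty$, uniformly consistent estimators exist, but none is monotone.

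## 2 Preliminaries

**Data missing not at random.** Let $\mathcal D$ be the set of $MN$ user–item pairs. The errors $e_{u,i}\in[0,1]$ are fixed and arbitrary. The target is
$$L_{\rm real}=\frac1{MN}\sum_{(u,i)\in\mathcal D}e_{u,i}.$$
The indicators $o_{u,i}\sim\mathrm{Bernoulli}(p_{u,i})$ are independent. An estimator $L$ is a function of the indicators and of the errors with $o_{u,i}=1$.

**User-specific isotonic propensities.** We are given fixed scores $\hat p_{u,i}$, distinct within each user. We assume $p_{u,i}=f_u(\hat p_{u,i})$ for unknown nondecreasing functions $f_u$ with values in $[q,1]$. After sorting each user's items by score, this says
$$q\le p_{u,1}\le p_{u,2}\le\dots\le p_{u,N}\le1\qquad\text{for every }u. \tag{1}$$
Throughout, $q\in(0,1/8]$ is known. Put $d=Nq$ and $n=Md$. These are lower bounds on the expected numbers of observations per user and in total.

**Bias–variance joint optimization.** Taking suprema over all errors and all propensities satisfying (1), define
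$$B(L)=\sup|\mathbb EL-L_{\rm real}|,\qquad V(L)=\sup\mathbb V[L],\qquad \mathrm{Risk}(L)=\sup\big(\mathbb E(L-L_{\rm real})^2\big)^{1/2}.$$
The quantity $B+\lambda V$ is a worst-case form of the joint objective in [1]. The dynamic DR estimator of [1] is
$$L_{\text{D-DR}}=\frac1{MN}\sum_{(u,i)\in\mathcal D}\Big(\hat e_{u,i}+\frac{o_{u,i}(e_{u,i}-\hat e_{u,i})}{f^{\alpha_{u,i}}(\hat p_{u,i})}\Big),$$
and D-IPS is the case $\hat e=0$.

Call an estimator *monotone* if, for every observation pattern, it is nondecreasing in each observed error. D-IPS and D-DR are monotone when their weights and imputed errors do not depend on the observed errors. This allows $f$, $\alpha$, $\hat p$ and $\hat e$ to vary by user and to be refitted to the observation pattern in any way. It also allows self-normalization and any added regularizer that depends only on the pattern.

If $p$ were known, IPS would be unbiased with variance at most $1/n$. Under (1), two questions arise.

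1. *How small can the bias be, inside and outside the monotone class?*
2. *How much variance does each further reduction of the bias cost?*

The letters $c,C$ denote positive universal constants that may change from line to line. The symbol $\asymp$ means equality up to such constants.

## 3 Bias–Variance Joint Optimization under Isotonic Propensities

We first give the lower bounds and then design estimators that meet them.

### 3.1 Limitations of Monotone and General Estimators

> *Core Results*
>
> 1. *Monotone estimators cannot have bias below order $\min\{1,1/d\}$, whatever their variance.*
> 2. *General estimators face a lower floor, and approaching it requires rapidly growing variance.*

Extend each user's list by setting $p_{u,j}=o_{u,j}=1$ for $j>N$. The *gap estimator* gives each observed pair the distance to the next observed pair as its weight:
$$L_{\rm gap}=\frac1{MN}\sum_{(u,i)\in\mathcal D}o_{u,i}e_{u,i}\min\{s\ge1:o_{u,i+s}=1\}.$$
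This is one-sided nearest-neighbour matching.

**Theorem 3.1 (Limitation of Monotone Estimators).** Every monotone estimator satisfies
$$B(L)\ge\frac1{12}\min\Big\{1,\frac1{8d}\Big\}.$$
Conversely, $B(L_{\rm gap})\le1/d$ and $V(L_{\rm gap})\le C/n$. The minimax risk among monotone estimators is $\asymp\min\{1,n^{-1/2}+d^{-1}\}$.

**Theorem 3.2 (Limitation of General Estimators).** Every estimator satisfies the following.

(a) $B(L)\ge c\min\{1,\sqrt q/d\}$.

(b) If $\max\{1,1/d\}\le\kappa\le q^{-1/2}$ and $B(L)\le c/(d\kappa)$, then
$$V(L)\ge\frac cn\Big(\kappa+\frac{e^{c\kappa}}d\Big).$$

(c) $B(L)+\sqrt{nV(L)}\ge1/4$.

The lower bounds are proved in Appendix A and use only binary errors. The gap estimator is analysed in Appendix B.

Ha et al. show that unbiased estimators of their additive form have diverging variance as a propensity tends to zero. Under (1), the obstruction is already present at fixed $q$, and it applies to biased and nonlinear estimators.

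### 3.2 Accelerated Estimator Designs

> *Core Results*
>
> 3. *Signed weights computed with momentum reduce the bias from order $1/d$ to order $1/(d\kappa)$.*
> 4. *Using them only where the propensity changes quickly attains the trade-off of Theorem 3.2.*

**Design principle.** The gap weight of a pair sums the products $\prod(1-o_j)$ over longer and longer runs of the following positions. In expectation, these products decay like the error of gradient descent on a quadratic of curvature $p$. The decay takes up to $1/q$ positions, so a jump in the propensity can bias that many weights.

Momentum shortens the decay to as few as $q^{-1/2}$ positions. A momentum recursion with changing curvature can be unstable. Scanning toward *increasing* propensities keeps its mean stable.

**One stage.** Given a length $m$, a step $\eta\in(0,1]$ and inputs $\xi_1,\dots,\xi_m$, set
$$y_0=y_1=1,\qquad y_{t+1}=2y_t-y_{t-1}-\eta\xi_ty_t\quad(1\le t\le m). \tag{2}$$
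With $\gamma_t=\eta(m-t+1)^2/(2m)$, the stage returns a residual and a weight:
$$R=\frac1m\sum_{t=1}^m\frac{y_t+y_{t+1}}2,\qquad U=\sum_{t=1}^m\gamma_ty_t. \tag{3}$$

**Accelerated weights.** Fix $1\le\kappa\le q^{-1/2}$ and one user, and drop the index $u$. For position $i$, stage $k\ge0$ has length $2^k$, inputs $o_{i+2^k},\dots,o_{i+2^{k+1}-1}$, and step
$$\eta_k=\min\{q\kappa^2,\ 2^{10}/(q4^k)\}.$$
Call its outputs $R_{i,k}$ and $U_{i,k}$, and define
$$W_i=\sum_{k\ge0}W_{i,k},\qquad W_{i,k}=R_{i,0}\cdots R_{i,k-1}U_{i,k}. \tag{4}$$
These weights use only the observation pattern, the ranking, $q$ and $\kappa$.

**Theorem 3.3 (Bias and Variance of Accelerated Weights).** For $1\le\kappa\le q^{-1/2}$ and any nondecreasing propensities in $[q,1]$, the series (4) converges, and
$$\sum_{i=1}^N|1-p_i\mathbb EW_i|\le\frac C{q\kappa},\qquad \mathbb V\Big[\sum_{i=1}^No_ie_iW_i\Big]\le\frac{e^{C\kappa}}q\sum_{i=1}^Ne_i^2\Big(\frac q{p_i}\Big)^{1/4}.$$

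Since $W_i$ is independent of $o_i$, the estimator $(MN)^{-1}\sum o_{u,i}e_{u,i}W_{u,i}$ has bias at most $C/(d\kappa)$ and variance at most $e^{C\kappa}/n$. When $d$ is large, a pilot estimate can identify stretches of nearly constant propensity. Cheaper weights suffice on those stretches, which gives the next result.

**Theorem 3.4 (Attainment of the Trade-off).** For every $1\le\kappa\le q^{-1/2}$, there is an estimator with
$$B(L)\le\frac C{d\kappa},\qquad V(L)\le\frac Cn\Big(\kappa+\frac{e^{C\kappa}}d\Big).$$

**Theorem 3.5 (Minimax Risk and Joint Objective).** For all $M,N\ge1$ and $q\le1/8$,
$$\inf_L\mathrm{Risk}(L)\asymp\min\Big\{1,\frac1{\sqrt n}+\frac1{d\Lambda}\Big\},\qquad\Lambda=\min\Big\{\log(eM),\ q^{-1/2},\ (M/d)^{1/3}\Big\}.$$
If also $d\ge1$ and $0<\lambda\le M$, then
$$\inf_L\{B(L)+\lambda V(L)\}\asymp\frac1{d\Lambda'},\qquad\Lambda'=\min\Big\{\log(en/\lambda),\ q^{-1/2},\ (M/\lambda)^{1/2}\Big\}.$$

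These three theorems are proved in Appendices B, C and D.

**Other partial orders.** Suppose instead that $p\ge q$ is nondecreasing in a known partial order on $\mathcal D$ whose largest antichain has $w$ elements. By Dilworth's theorem [18], $\mathcal D$ can be partitioned into $w$ chains. Proposition C.1 applies to chains of any length. Hence Theorem 3.4 and the upper bounds in Theorem 3.5 hold with $M$ replaced by $w$ and $d$ by $n/w$. The lower bounds are claimed only for (1).

## 4 Comparison of the Rates

We compare the rates analytically and report no experiments. For $d\ge1$ and $q\le\min\{1/8,\log^{-2}(eM)\}$, the minimax risks have the following orders.

| Number of users | Monotone estimators | All estimators |
|---|---|---|
| $M\le d$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $d\le M\le d\log^3(eM)$ | $1/d$ | $(Md^2)^{-1/3}$ |
| $M\ge d\log^3(eM)$ | $1/d$ | $1/(d\log(eM))$ |

The following consequences hold for all $q\le1/8$.

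**Room for improvement.** When $M\ge d\ge1$, the best monotone risk can be improved by a factor of order $\Lambda$, and no more. For $d\ge1$ and $\lambda\le M$, the corresponding factor for the joint objective is $\Lambda'$.

**The known-propensity rate.** As $n\to\infty$, the rate $n^{-1/2}$ is attainable if and only if $M=O(d)$. For scale, the two training sets in [1] have 290 and 15,400 users, with about 24 and 20 ratings per user.

**Consistency.** The minimax risk tends to zero if and only if $d\log(eM)\to\infty$ and $N\sqrt q\to\infty$. Monotone estimators need $d\to\infty$.

## 5 Related Work

With known inclusion probabilities, Aronow and Lopatto [4] study minimax unbiased estimation of totals of bounded outcomes. Propensity rankings are used by subclassification [5], isotonic matching [6] and isotonic calibration of inverse weights [7]. These works use a single ranking and give large-sample guarantees. Applied user by user without outcome regression, such nonnegative weights fall under Theorem 3.1. Weighting by spacings is also classical; see [8].

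The closest results to our logarithmic term concern discrete groups. Ma, Zhu, Jiao and Wainwright [9] use Chebyshev polynomials for off-policy evaluation when only a lower bound on the action probabilities is known. They build on Wu and Yang [10], whose moment-matching method we also use. Zeng, Balakrishnan, Han and Kennedy [11] prove a lower bound of order $K/(n\log n)$ for treatment effects with $K$ covariate categories. In those models, a known group shares one propensity. Under (1), all propensities may differ and the jumps have unknown locations, so polynomial estimators for a single group do not apply directly. Recursion (2) handles this difficulty.

The term $(Md^2)^{-1/3}$ and the weights on flat stretches adapt ideas from the lower bounds and higher-order estimators of Robins and coauthors [12, 13]. Integrating an information inequality to obtain a bias–variance bound follows Low [14] and Derumigny and Schmidt-Hieber [15]. Momentum acceleration goes back to Polyak [16]. Our stability proof is a discrete form of the Sonin–Pólya argument [17, §7.31].

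## 6 Conclusions

Under user-specific isotonic propensities, the estimators that the dynamic framework produces from the observation pattern cannot improve on the rate of simple matching. Nonmonotone estimators can, and we have determined the order of both the improvement and its variance cost.

The results assume independent observations, correct rankings and a known lower bound $q$. They concern the evaluation of a fixed predictor. Our constants are large, so we make no claim of a gain on current benchmarks. Training with signed weights and tolerating ranking errors remain open.

## Appendix A. Proofs of the Lower Bounds

Choose disjoint *cells* of $\ell$ pairs each. Attach to each cell a finitely supported signed measure $\mu$ on $[q,\bar p]$, where $\bar p\le1/2$ and $|\mu|$ has total mass one.

All pairs in a cell will share one propensity from the support of its measure, and one binary error. Pairs outside the cells have propensity 1 and error 0. We require every such assignment to satisfy (1).

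For a subset $S$ of a cell, put $b_S(p)=p^{|S|}(1-p)^{\ell-|S|}$ and
$$g_S=\int b_S\,d|\mu|,\qquad h_S=\int b_S\,d\mu,\qquad\Delta=\int1\,d\mu,\qquad\chi=\sum_{S\ne\emptyset}\frac{h_S^2}{g_S}.$$
Let $G=\frac{\ell}{2MN}\sum_{\rm cells}\Delta$.

**Lemma A.1.** Every estimator satisfies
$$G\le2B(L)+\Big(3V(L)\,e^{2\ell\bar p}\sum_{\rm cells}\chi\Big)^{1/2}. \tag{5}$$
Moreover, $G\le2B(L)$ in either of two cases: every cell has $\chi=0$; or $L$ is monotone and $h_S\le0$ for all nonempty $S$ in all cells.

*Proof.* For $t\in[-1/2,1/2]$, draw the states $(p,e)$ of the cells independently, with probabilities
$$\tfrac12\big(|\mu|(\{p\})+(2e-1)t\,\mu(\{p\})\big),\qquad e\in\{0,1\}.$$
The prior mean of $L_{\rm real}$ increases by $G$ across this interval. Hence $F(t)=\mathbb E_tL$ satisfies
$$F(1/2)-F(-1/2)\ge G-2B(L). \tag{6}$$

A cell is unobserved with a probability that does not depend on $t$. It shows a nonempty set $S$ with error $e$ with probability $\frac12(g_S+(2e-1)th_S)$. Therefore $F'(t)$ is the sum, over cells and nonempty $S$, of $h_S/2$ times the expected change in $L$ when the error shown on $S$ goes from 0 to 1. In both special cases $F'\le0$, so (6) gives the claim.

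In general, let $s$ be the derivative in $t$ of the log-probability of one cell's data. It has mean zero and vanishes when the cell is unobserved. Since $|h_S|\le g_S$,
$$\mathbb E_ts^2=\sum_{S\neq\emptyset}\frac{h_S^2g_S}{g_S^2-t^2h_S^2}\le\frac43\chi.$$
Define
$$\sigma=s-\frac{\mathbf 1\{S=\emptyset\}}{(1-p)^\ell}\,\mathbb E_t[s\mid p,e].$$
Then $\sigma$ has mean zero given the state. The subtracted term has mean $\mathbb E_ts=0$ and is supported on a single value of the cell's data. So $\sigma$ has conditional mean $s$ given the data. The two terms of $\sigma$ have disjoint supports, and Jensen's inequality gives
$$\mathbb E_t\sigma^2\le\big(1+(1-\bar p)^{-\ell}\big)\mathbb E_ts^2\le3e^{2\ell\bar p}\chi.$$
By independence of the cells,
$$F'(t)=\mathbb E_t\Big[L\sum s\Big]=\mathbb E_t\Big[L\sum\sigma\Big]=\mathbb E_t\Big[\big(L-\mathbb E[L\mid\text{states}]\big)\sum\sigma\Big].$$
The Cauchy–Schwarz inequality and (6) give (5). ∎

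**Lemma A.2.** For every integer $k\ge1$ with $k^2q\le1/2$, there is such a measure on $[q,k^2q]$ with $\Delta\ge e^{-2}$ and
$$\chi\le\sum_{j=k}^{\ell}(2e\ell kq)^j.$$
In particular, $\chi=0$ when $\ell<k$.

*Proof.* For $k=1$, take the point mass at $q$.

For $k\ge2$, rescale the Chebyshev polynomial $T_{k-1}$ to $[q,k^2q]$, and let $x_1<\dots<x_k$ be the points where it equals $\pm1$. Let $l_1,\dots,l_k$ be the Lagrange basis polynomials at these points. Both the numbers $l_j(0)$ and the Chebyshev values alternate in sign. Hence
$$A:=\sum_j|l_j(0)|=T_{k-1}\Big(\frac{k^2+1}{k^2-1}\Big)\le\Big(\frac{k+1}{k-1}\Big)^{k-1}\le e^2.$$
Give $x_j$ the mass $l_j(0)/A$. Then $\Delta=1/A$, and $\int p^j\,d\mu=0$ for $1\le j<k$.

In either case, expand $b_S(p)=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}p^{|S'|}$. For nonempty $S$, only terms with $|S'|\ge k$ survive integration. Thus
$$\chi\le\sum_{S\ne\emptyset}|h_S|\le\sum_{j=k}^\ell\binom\ell j(2k^2q)^j.$$
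Finally, $\binom\ell j\le(e\ell/k)^j$ for $j\ge k$. ∎

**Proof of Theorem 3.2.**

(a) Take $k=\lfloor(2q)^{-1/2}\rfloor\ge2$ and $\ell=\min\{N,k-1\}$. Use each user's first $\ell$ pairs as a cell, with the measure of Lemma A.2. Then $\chi=0$, so
$$B(L)\ge\frac{\ell}{4e^2N}\ge c\min\{1,\sqrt q/d\}.$$

(b) Put $\ell=\lceil1/(q\kappa)\rceil$. Then $\ell\le N$, $\ell q\le2/\kappa$ and $\ell/N\ge1/(d\kappa)$. We use two constructions. Both have $G\ge\ell/(2e^2N)$, so the hypothesis gives $B(L)\le G/4$ when $c$ is small.

*The exponential term.* Use each user's first $\ell$ pairs as a cell. If $\kappa\ge100$, apply Lemma A.2 with $k=\lfloor\kappa/100\rfloor$. Then $\ell kq\le1/50$, so $\chi\le2\cdot9^{-k}$ and $e^{2\ell\bar p}\le e^{k/25}$. If $\kappa<100$, use the point mass at $q$, for which $\chi\le1$ and $e^{2\ell q}\le e^4$.

In both cases $e^{2\ell\bar p}\chi\le Ce^{-\kappa/50}$. By (5),
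$$V(L)\ge\frac{c\,e^{\kappa/50}}{Md^2\kappa^2}\ge\frac{c\,e^{\kappa/100}}{nd}.$$

*The linear term.* Give each user $J=\lfloor N/\ell\rfloor\ge d\kappa/4$ consecutive cells, starting at the first pair. For cell $j$, set
$$a=q\Big(1+\frac{j-1}J\Big),\qquad a'=q\Big(1+\frac jJ\Big).$$
Put mass $a'/(a+a')$ at $a$ and mass $-a/(a+a')$ at $a'$. Every assignment satisfies (1). Also $\Delta\ge1/(4J)$, so $G\ge\ell/(8N)$.

Write $\phi_r(p)=p^{r-1}(1-p)^{\ell-r}$. Using $\binom\ell r\le\ell\binom{\ell-1}{r-1}$ and the chi-square divergence between two binomial laws,
$$\chi=\frac{aa'}{a+a'}\sum_{r=1}^\ell\binom\ell r\frac{(\phi_r(a)-\phi_r(a'))^2}{\phi_r(a)+\phi_r(a')}\le a\ell\Big[\Big(1+\frac{(a'-a)^2}{a(1-a)}\Big)^{\ell-1}-1\Big]\le C\Big(\frac{\ell q}J\Big)^2.$$
There are $MJ$ cells and $e^{2\ell\bar p}\le e^8$. Hence (5) gives $V(L)\ge cJ/(nd)\ge c\kappa/n$. Averaging the two lower bounds proves (b).

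(c) Make every pair a cell, with the point mass at $q$. Then $G=1/2$, $\sum\chi=n$ and $3e^{2q}\le4$. Apply (5). ∎

**Proof of the lower bounds in Theorem 3.1.** Use each user's first $\ell=\min\{N,\lceil1/(8q)\rceil\}$ pairs as a cell. Put mass $2/3$ at $q$ and mass $-1/3$ at $4q$. For nonempty $S$,
$$\frac{b_S(4q)}{b_S(q)}\ge4(1-4q)^{\ell-1}\ge2,$$
so $h_S\le0$. Since $\Delta=1/3$, Lemma A.1 gives $B(L)\ge\ell/(12N)$ for monotone $L$.

Theorem 3.2(c) gives $\mathrm{Risk}(L)\ge1/(4+4\sqrt n)$. Together these bounds give the stated lower bound on the risk. ∎

## Appendix B. Proofs for the Gap and Accelerated Weights

Fix one user, and write $\|X\|=(\mathbb EX^2)^{1/2}$.

**Lemma B.1.** If $r\ge1$ and each $X_i$ is a function of $o_{i+1},\dots,o_{i+r}$, then
$$\mathbb V\Big[\sum_io_iX_i\Big]\le\sum_i(2/p_i+4r)\|p_iX_i\|^2.$$

*Proof.* The variables $(o_i-p_i)X_i$ are orthogonal, so their sum has variance at most $\sum p_i\|X_i\|^2$. The variables $X_i$ and $X_j$ are independent when $|i-j|\ge r$. So $\sum p_iX_i$ has variance at most $2r\sum\|p_iX_i\|^2$. Add the two sums. ∎

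We also use summation by parts. Put $D_j=1/p_j-1/p_{j+1}\ge0$, which vanishes for $j>N$. Suppose that $Z_{i,i}=1$, that $Z_{i,j}\to0$ as $j\to\infty$, and that a weight satisfies $\mathbb EW_i=\sum_{j>i}(Z_{i,j-1}-Z_{i,j})/p_j$. Then $1-p_i\mathbb EW_i=p_i\sum_{j\ge i}Z_{i,j}D_j$, and therefore
$$\sum_{i=1}^N|1-p_i\mathbb EW_i|\le\sum_{j=1}^ND_j\sum_{i\le j}p_i|Z_{i,j}|. \tag{7}$$

**Proof of the upper bounds in Theorem 3.1.** The gap weight equals $\sum_{r\ge1}\prod_{s=1}^{r-1}(1-o_{i+s})$. Thus (7) applies with $Z_{i,j}=\prod_{i<l\le j}(1-p_l)$. The sum $\sum_{i\le j}p_iZ_{i,j}$ is the probability of observing some position up to $j$. Hence the right side of (7) is at most $1/q$.

For the $r$-th term of the weight, Lemma B.1 gives variance at most
$$\sum_i(2/p_i+4r)p_i^2(1-p_i)^{r-1}\le\frac{CN}r\,e^{-qr/2}.$$
The square roots of these bounds sum to at most $C\sqrt{N/q}$. Summing over independent users and normalizing gives $B\le1/d$ and $V\le C/n$. The zero estimator is monotone and has risk at most 1, which completes the proof. ∎

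**Lemma B.2 (One Stage).** Run (2) on independent inputs $\xi_t\sim\mathrm{Bernoulli}(\pi_t)$ with $0<\pi_1\le\dots\le\pi_m\le1$. Put $z_t=1-\sum_{s\le t}\gamma_s\pi_s\mathbb Ey_s$. Then:

(i) $z_m=\mathbb ER$ and $\mathbb EU=\sum_{t=1}^m(z_{t-1}-z_t)/\pi_t$.

(ii) $|\mathbb ER|\le\min\{1,4/(m\sqrt{\eta\pi_1})\}$, and $|z_t|\le1+2m\sqrt{\eta\pi_t}$ for $1\le t\le m$.

(iii) $\mathbb V[R]\le e^{2\eta m}-1$ and $\|U\|\le\eta m^2e^{\eta m}$.

*Proof.* Summing (2) twice gives
$$\frac{y_t+y_{t+1}}2=1-\eta\sum_{s\le t}\Big(t-s+\frac12\Big)\xi_sy_s.$$
Averaging over $t$ gives $R=1-\sum_s\gamma_s\xi_sy_s$. Since $\xi_s$ is independent of $y_s$, (i) follows.

*The mean.* Put $a_t=\eta\pi_t\le1$, $a_0=a_1$, $x_t=\mathbb Ey_t$ and $v_t=x_{t+1}-x_t$. Then $v_0=0$ and $v_t-v_{t-1}=-a_tx_t$. Define
$$Q_t(x,x')=xx'+\frac{(x'-x)^2}{a_t}.$$
Because $a_t\le1$,
$$Q_t(x,x')\ge\Big(\frac{x+x'}2\Big)^2+\frac{3(x'-x)^2}{4a_t},\qquad Q_t(x,x')\ge\frac34\max\{x^2,x'^2\}. \tag{8}$$
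The identity $v_t^2-v_{t-1}^2=-a_tx_t(x_{t+1}-x_{t-1})$ and the monotonicity of $a_t$ give
$$Q_t(x_t,x_{t+1})=Q_t(x_{t-1},x_t)\le Q_{t-1}(x_{t-1},x_t). \tag{9}$$
Starting from $Q_0(1,1)=1$, we obtain
$$|x_t+x_{t+1}|\le2,\qquad|x_t|\le2/\sqrt3,\qquad|v_t|\le2\sqrt{a_t/3}.$$
In particular, $|\mathbb ER|\le1$.

Set $1/a_{m+1}=0$. Summation by parts in $x_t=(v_{t-1}-v_t)/a_t$ gives
$$\Big|\sum_{t=1}^mx_t\Big|\le\sum_{t=1}^m|v_t|\Big(\frac1{a_t}-\frac1{a_{t+1}}\Big)\le\frac4{\sqrt3}\sum_{t=1}^m\big(a_t^{-1/2}-a_{t+1}^{-1/2}\big)=\frac4{\sqrt{3a_1}}.$$
Since $m\mathbb ER=\sum_tx_t+(x_{m+1}-1)/2$, it follows that $m|\mathbb ER|\le4/\sqrt{a_1}$.

The number $z_t$ is the residual produced by the inputs $\pi_1,\dots,\pi_t,0,\dots,0$. That trajectory agrees with $x$ through index $t+1$ and then continues linearly with slope $v_t$. Hence $|z_t|\le1+m|v_t|$, which proves (ii).

*The fluctuations.* The centred sequence $\tilde y_t=y_t-x_t$ obeys the same recursion as $x_t$, with the term $-\eta(\xi_t-\pi_t)y_t$ added to $\tilde y_{t+1}$. This term has mean zero given the past.

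Let $H_t=\mathbb EQ_t(\tilde y_t,\tilde y_{t+1})$, so $H_0=0$. Relation (9) holds for one noise-free step from any state. Together with (8), it gives
$$H_t\le H_{t-1}+\frac{\eta^2\pi_t}{a_t}\mathbb Ey_t^2,\qquad\mathbb Ey_t^2\le\frac43(1+H_{t-1}).$$
Thus $1+H_t\le e^{2\eta t}$. By (8), each term averaged in $R$ has variance at most $e^{2\eta m}-1$, and so does $R$. Finally, $\|y_t\|\le2e^{\eta m}$ and $\sum_t\gamma_t\le\eta m^2/2$. This proves (iii). ∎

**Proof of Theorem 3.3.** Put $\omega_i=\kappa\sqrt{qp_i}\in[q\kappa,1]$. Let $\rho_{i,k}=1/8$ if $\omega_i2^k\ge32$, and $\rho_{i,k}=1$ otherwise. Since
$$2^k\sqrt{\eta_kp_i}=\min\{\omega_i2^k,\ 32\sqrt{p_i/q}\},$$
Lemma B.2(ii) gives $|\mathbb ER_{i,k}|\le\rho_{i,k}$. Direct summation gives
$$\prod_{l<k}\rho_{i,l}\le C(1+\omega_i2^k)^{-3},\qquad\sum_k\eta_k2^k\le128\kappa. \tag{10}$$
For large $k$, a stage reads only the added ones beyond position $N$. It is then deterministic, with $|R|\le1/8$ and $U=1-R$. So (4) converges for every observation pattern.

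*Bias.* Put $Z_{i,i}=1$. If position $j$ is the $t$-th input of stage $k$, let $Z_{i,j}$ be that stage's $z_t$ multiplied by $\prod_{l<k}\mathbb ER_{i,l}$. With $s=j-i$, Lemma B.2(ii) and (10) give
$$|Z_{i,j}|\le C\frac{1+\omega_js}{(1+\omega_is)^3}\le C\frac{\omega_j}{\omega_i}(1+\omega_is)^{-2}.$$
The stages of one weight are independent, so Lemma B.2(i) shows that (7) applies.

Since $p_i=\omega_i^2/(q\kappa^2)$ and $q\kappa\le\omega_i\le\omega_j$,
$$p_i|Z_{i,j}|\le\frac{C\omega_j}{q\kappa^2}\min\Big\{\omega_j,\ \frac1s,\ \frac1{q\kappa s^2}\Big\}.$$
The minimum sums over $s\ge0$ to at most $C(1+\log(p_j/q))\le C(p_j/q)^{1/4}$. Hence
$$\sum_{i\le j}p_i|Z_{i,j}|\le\frac C\kappa\Big(\frac{p_j}q\Big)^{3/4}.$$
Now $p_j^{3/4}D_j\le4(p_j^{-1/4}-p_{j+1}^{-1/4})$. So the right side of (7) telescopes to at most $C/(q\kappa)$.

*Variance.* Lemma B.2(iii) and the inequality $1+64(e^x-1)\le e^{64x}$ give
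$$\|R_{i,k}\|^2\le\rho_{i,k}^2+e^{2\eta_k2^k}-1\le\rho_{i,k}^2e^{128\eta_k2^k}.$$
Write $x=\omega_i2^k$ and $\tau_k=q\kappa2^k$, so that $\tau_k/x=\sqrt{q/p_i}\le1$. Independence of the stages, Lemma B.2(iii) and (10) give
$$\|p_iW_{i,k}\|\le e^{C\kappa}\min\{x^2,x^{-1}\}.$$
Also $1/p_i+2^k\le q^{-1}(\tau_k/x)(1+x)$. Therefore
$$\Big(\frac1{p_i}+2^k\Big)\min\{x^4,x^{-2}\}\le\frac2q\,\frac{\tau_k}x\min\{x^4,x^{-1}\}\le\frac2q\Big(\frac q{p_i}\Big)^{1/4}\min\{\tau_k^{1/2},\tau_k^{-1}\}.$$
Apply Lemma B.1 to $X_i=e_iW_{i,k}$ with $r=2^{k+1}$, and add the resulting standard deviations over $k$. Since $\sum_k\min\{\tau_k^{1/4},\tau_k^{-1/2}\}\le C$, the variance bound follows. ∎

## Appendix C. Proof of Theorem 3.4

It suffices to apply the next proposition to each user, add the independent estimates, and divide by $MN$.

**Proposition C.1.** Let $1\le\kappa\le q^{-1/2}$. For one list of any length $N$ with nondecreasing propensities in $[q,1]$, the sum $\sum_ie_i$ has an estimator with
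$$|\text{bias}|\le\frac C{q\kappa},\qquad\text{variance}\le C\Big(\frac{\kappa N}q+\frac{e^{C\kappa}}{q^2}\Big).$$

*Proof.* Let $d=Nq$, and let $C_1$ be a large universal constant. If $d<e^{C_1\kappa}$, Theorem 3.3 suffices, because $N/q=d/q^2$.

Assume $d\ge e^{C_1\kappa}$. Put $\delta=d^{-1/8}\le1/(2\kappa)$ and $b=\lceil\sqrt d/q\rceil$. We estimate the sum over odd positions, using the even indicators as a pilot. Exchanging the roles and adding the two estimates changes only the constants.

*Step 1: the pilot.* Cut the list into blocks of $2b$ positions, with at most one incomplete block at the end. There are at most $\sqrt d$ complete blocks. Let $\hat\pi_s$ be the mean of the even indicators in complete block $s$, and let $\pi_s=\mathbb E\hat\pi_s$.

Call the pilot *good* if $|\hat\pi_s/\pi_s-1|\le\delta/20$ for all $s$. By the multiplicative Chernoff bound, for large $C_1$ it fails with probability at most
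$$2\sqrt d\exp(-d^{1/4}/1200)\le d^{-6}.$$

Call block $s$ *flat* if complete blocks $s-1$ and $s+2$ exist and $0<\hat\pi_{s+2}\le(1+\delta/2)\hat\pi_{s-1}$. For a flat block, put $a=1/\hat\pi_{s-1}$. Every propensity in blocks $s$ and $s+1$ lies between $\pi_{s-1}$ and $\pi_{s+2}$. So for a good pilot,
$$|1-ap_j|\le\delta\qquad\text{throughout blocks }s\text{ and }s+1. \tag{11}$$

From now on, indices refer to the list of odd positions, extended by ones as before. In Steps 2 and 3, the weights are defined for every pilot, and all bounds are conditional on a good pilot.

*Step 2: positions outside flat blocks.* Give this set $\mathcal F$ the weights (4), computed on the odd list. At most four blocks lack the required neighbours. Every other non-flat block has $\pi_{s+2}\ge(1+\delta/4)\pi_{s-1}$, so
$$\pi_{s-1}^{-1/4}\le\frac C\delta\big(\pi_{s-1}^{-1/4}-\pi_{s+2}^{-1/4}\big).$$
Telescoping gives
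$$\sum_{i\in\mathcal F}(q/p_i)^{1/4}\le Cb/\delta\le CNd^{-3/8}.$$
Apply Theorem 3.3 to the errors $e_i\mathbf 1\{i\in\mathcal F\}$. These positions contribute bias at most $C/(q\kappa)$. Their variance is at most $Ce^{C\kappa}d^{-3/8}N/q$, which is at most $CN/q$ for large $C_1$.

*Step 3: positions in flat blocks.* After position $i$, take 16 consecutive windows. The first has length $\lceil a/\kappa\rceil$, and the others have length $\lceil a\rceil$. Their total length is at most $16\lceil a\rceil\le48/q\le b$, so (11) holds throughout them.

Let $X_r$ be one minus $a$ times the mean indicator in window $r$. Give position $i$ the weight
$$W_i'=a\sum_{r=0}^{15}X_1\cdots X_r.$$
The $X_r$ are independent, with $\|X_1\|^2\le3\kappa$ and $\|X_r\|^2\le3$ for $r>1$. Thus $\|p_iW_i'\|^2\le C\kappa$. By Lemma B.1, the flat blocks contribute variance at most $C\kappa N/q$.

For the bias, put $\zeta_0=1-ap_i$ and $\zeta_r=\mathbb EX_r$. All of these have absolute value at most $\delta$. Telescoping gives
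$$1-p_i\mathbb EW_i'=\sum_{r=0}^{15}(\zeta_0-\zeta_{r+1})\zeta_1\cdots\zeta_r+\zeta_1\cdots\zeta_{16}.$$
Hence
$$|1-p_i\mathbb EW_i'|\le a\big(p_{i+\lceil a/\kappa\rceil}-p_i\big)+2\delta a\big(p_{i+16\lceil a\rceil}-p_i\big)+d^{-2}.$$

Expand both differences into increments $p_{j+1}-p_j$. Wherever such an increment occurs, (11) gives $a\le2/p_{j+1}$. So it occurs in the first difference for at most $1+2/(\kappa p_{j+1})$ values of $i$, and in the second for at most $48/p_{j+1}$ values. The total bias is therefore at most
$$C\sum_j(p_{j+1}-p_j)\Big(\frac{\kappa^{-1}+\delta}{p_{j+1}^2}+\frac1{p_{j+1}}\Big)+\frac N{d^2}\le C\Big(\frac1{q\kappa}+\log\frac1q\Big)\le\frac C{q\kappa}.$$
The last step uses $\kappa\le q^{-1/2}$.

*Step 4: removing the conditioning.* Let $T$ be the weighted sum of the observed odd errors, and clip it to $[-Nd^2,Nd^2]$. Given a good pilot, $T$ has bias at most $C/(q\kappa)$ and variance at most $C\kappa N/q$. Its second moment is thus at most $CN^2$. Clipping changes its conditional mean by at most $CN/d^2$ and does not increase its conditional variance.

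On a bad pilot, the clipped error is at most $2Nd^2$. This adds at most $2Nd^{-4}$ to the bias and $4/q^2$ to the mean squared error. The unconditional bias is therefore at most $C/(q\kappa)$. The unconditional mean squared error, and hence the variance, is at most $C\kappa N/q$. ∎

## Appendix D. Proof of Theorem 3.5

**Upper bounds.** Let $C$ be the constant in Theorem 3.4, and put $C_2=2(C+1)$.

For the risk, take $\kappa=\max\{1,\Lambda/C_2\}$. If $\kappa=1$, Theorem 3.4 gives risk $O(n^{-1/2}+1/d)$. If $\kappa>1$, then $\kappa^3\le M/d$ and $\kappa e^{C\kappa}\le\sqrt{eM}$, so both variance terms are $O((d\kappa)^{-2})$. In both cases the risk is $O(n^{-1/2}+1/(d\Lambda))$. The zero estimator has risk at most 1.

For the joint objective, note that $\Lambda'\ge1$, and take $\kappa=\max\{1,\Lambda'/C_2\}$. Then $\kappa^2\le M/\lambda$ and $\kappa e^{C\kappa}=O(n/\lambda)$. Hence $B+\lambda V=O(1/(d\kappa))$.

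**Lower bounds.** Let $c$ be the constant in Theorem 3.2(b), and put $C_3=\max\{2,1/c\}$.

For the risk, take $\kappa=C_3\max\{1,\Lambda,1/d\}$. If $\kappa>q^{-1/2}$, Theorem 3.2(a) gives bias at least of order $1/(d\kappa)$.

Otherwise $\Lambda<q^{-1/2}$, so either $\kappa^3\ge M/d$ or $e^{c\kappa}\ge M$. By Theorem 3.2(b), either the bias or the standard deviation is then at least of order $1/(d\kappa)$.

When $\Lambda\ge1$, this gives the term $\min\{1,1/(d\Lambda)\}$. When $\Lambda<1$, we have $M<d$ and $1/(d\Lambda)\le n^{-1/2}$, so that term is not needed. Theorem 3.2(c) supplies the term $\min\{1,n^{-1/2}\}$ in all cases.

For the joint objective, take $\kappa=C_3\Lambda'$. If $\kappa>q^{-1/2}$, use Theorem 3.2(a) again. Otherwise either $\kappa^2\ge M/\lambda$ or $e^{c\kappa}\ge n/\lambda$. By Theorem 3.2(b), either $B$ or $\lambda V$ is then at least of order $1/(d\kappa)$. ∎
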